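# On the Number of Proxies an Electorate Needs: Incomplete Votes and One-Way Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proxy voting with incomplete approval ballots in the model of Amanatidis et al. (2023). Fully informed, coordinated proxies advertise ballots. A voter delegates if some proxy agrees with her on a fixed share, strictly between 50% and 100%, of the proposals she knows. We show that the power of delegation on a preference domain is governed by the domain's randomized one-way communication complexity. Let $K$ be the number of distinct messages needed when the success probability is slightly above the agreement share. Then $\lambda$ proxies, for $\lambda$ at least a constant, guarantee an approximation ratio of $O(K/\lambda)+\operatorname{polylog}\lambda$. This holds whatever the voters know, whichever acceptable proxies they choose, and however ties are broken. Conversely, with $K$ measured slightly below the agreement share, the ratio is $\Omega(K/\lambda)$ once proposals may be cloned and two proposals added. Allowing such extensions, boundedly many proxies achieve a bounded ratio on a family of domains if and only if its communication complexity is bounded, and then two proxies suffice.

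**Keywords:** Computational Social Choice; Proxy Voting; Incomplete Preferences; Communication Complexity

## 1 Introduction

When a community chooses among thousands of proposals, as blockchain treasuries do, each member reads only a few. A proposal that nearly everyone would support can then lose because hardly anyone has seen it. Amanatidis et al. (2023) asked whether proxy voting can repair this. In their model, well-informed *delegation representatives* (dReps) advertise complete ballots. A voter compares these with the few opinions she holds and delegates if one is close enough.

They showed that a single dRep can miss the optimum by a factor linear in the number of voters, once voters demand more than 50% agreement. They then asked which domain restrictions avoid this, and gave guarantees in terms of *coherence*, meaning that many voters have read the same proposals. Coherence restricts what voters know, which is hard to control in a large election. We restrict what voters want instead, and determine which restrictions help and by how much.

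### 1.1 Our Setting and Contribution

Fix $\kappa\in(0,1)$. A voter delegates when a dRep agrees with her on at least a $(1+\kappa)/2$ share of the proposals she knows. A *domain* $V$ is the set of complete ballots that voters may hold. Our question is:

> *Given a domain, how close to the optimal approval score can $\lambda$ dReps bring the election, regardless of which proposals each voter knows?*

The answer comes from a communication problem. A sender holds a ballot $v\in V$ and sends one message. A receiver, who shares random coins with her, must guess her vote on a proposal that only he knows. Let $M_\theta(V)$ be the number of distinct messages needed for success probability $(1+\theta)/2$.

**Assumptions.** As in the "best-case scenario" of Amanatidis et al., the dReps are fully informed and coordinate. Their third assumption, that ties are broken in favor of better proposals, is used only for electing an exact optimum.

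**Our Results.** Our main result is the following trade-off (Theorems 1 and 3). For every sufficiently small $\eta>0$ and every $\lambda\ge\lceil16/\eta\rceil$, the worst-case approximation ratio $\rho_\lambda$ satisfies

$$
\frac{\eta}{45}\cdot\frac{M_{\kappa-\eta}(V)}{\lambda}\;\le\;\rho_\lambda\;\le\;A\cdot\frac{M_{\kappa+\eta}(V)}{\lambda}+(\log\lambda)^A ,
$$

where $A$ depends only on $\kappa$ and $\eta$. The worst case is taken over *extensions* of $V$, obtained by cloning proposals and adding two more. Thus the voters' agreement threshold acts as the success probability of a protocol, up to the shift $\eta$. We also prove the following.

- Two dReps guarantee a ratio polynomial in $M_{1/2}(V)$ (Theorem 2).
- With favorable tie-breaking, $O(M_{\kappa+\eta}(V))$ dReps elect an optimal proposal if each of the $n$ voters knows at least $\max\{\log n,\,2/(1-\kappa)\}$ proposals (Theorem 4).
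- Boundedly many dReps achieve a bounded ratio on the extensions of a family of domains exactly when $M_{1/2}$ is bounded on it (Corollary 5). Spatial preferences with a fixed margin qualify, in any dimension. Single-peaked approval preferences do not.

The main difficulty is that attracting voters does not suffice. To attract them, dReps must endorse poor proposals, which then collect both delegated and direct votes. For every poor proposal at once, we need many voters who are attracted *only* by dReps opposing it.

### 1.2 Related Work

The closest work is Amanatidis et al. (2023). Their guarantees are stated for an additive agreement margin $k$, and use $2^{k+1}$ dReps to reach the optimum on coherent instances. For percentage thresholds, which they use in their experiments, this is exponential in the number of proposals a voter knows. Dargaj et al. (2026) adopt percentage thresholds and classify the computational complexity of attracting all voters, without considering the winner. Anshelevich et al. (2021) bound the number of proxies needed to represent voters on a line, under a different delegation rule and objective.

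One-way randomized communication was studied by Kremer et al. (1999). Feldman and Xiao (2015) proved it equivalent to the probabilistic representation dimension of Beimel et al. (2013), which characterizes learning under pure differential privacy. Our Lemma 2 and the minimax step of Theorem 1 adapt the two directions of their Theorem 3.1. Those steps concern attraction only, and our contribution is the passage to election outcomes. For families of bounded communication complexity, see Harms et al. (2022). Conitzer and Sandholm (2005) study a different question, the communication needed to compute a winner.

## 2 Election Framework and Definitions

**Proposals and Voters.** There are $n$ voters and a set $C$ of $m$ proposals. A *ballot* is a vector in $\{-1,1\}^C$, where $1$ means approval. A *fractional ballot* is a vector in $[-1,1]^C$. Voter $i$ has an intrinsic ballot $v_i$, which she knows only on a revealed set $R_i$ of size $m_i$. The intrinsic score $sc(j)$ counts the voters with $v_i(j)=1$. We write $o$ for a proposal of maximum score and assume $\mathrm{opt}:=sc(o)>0$.

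**Agreement Threshold.** The *agreement* of voter $i$ with $y\in\mathbb R^C$ is

$$a_i(y)=\frac1{m_i}\sum_{j\in R_i}v_i(j)\,y(j).$$

A dRep advertising ballot $t$ *attracts* $i$ if $a_i(t)\ge\kappa$. This is the rule of Amanatidis et al. with $k_i=\kappa m_i$. If $R_i$ is empty, we put $a_i\equiv1$, and every "fraction of $R_i$" below is $0$.

**Winners.** An attracted voter delegates to an arbitrary dRep that attracts her. Every other voter votes directly on her revealed set. The *tally* of a proposal counts its delegated and direct approvals, and the largest tally wins. A set of dReps *guarantees ratio* $\rho$ if the winner has intrinsic score at least $\mathrm{opt}/\rho$, for all delegation choices and all ways of breaking ties.

**Domains.** A *domain* is a nonempty set $V$ of ballots. An instance is *over* $V$ if every $v_i$ lies in $V$; the revealed sets are arbitrary. An *extension* of $V$ replaces each proposal by one or more identical clones and adds two proposals on which votes are unrestricted. Some such allowance is needed for lower bounds, since $V$ by itself need not permit both a very good and a very poor proposal.

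**Definition 1.** In a *$K$-message protocol* for $V$, random coins determine a list of $K$ ballots and assign to each $v\in V$ an entry $t_v$ of the list. The protocol has *bias* $\theta$, or *error* $(1-\theta)/2$, if $\mathbb E[v(j)t_v(j)]\ge\theta$ for all $v\in V$ and $j\in C$. The least possible $K$ is $M_\theta(V)$.

Thus $\lceil\log M_\theta(V)\rceil$ is the public-coin one-way communication complexity of evaluating $v(j)$. Logarithms written $\log$ are in base 2. An extension increases $M_\theta$ by a factor of at most 4. Repetition and majority voting give

$$M_{\theta'}(V)\le M_\theta(V)^{c(\theta,\theta')}\qquad\text{for all }\theta,\theta'\in(0,1).\tag{1}$$

We write $t_i$ for the entry assigned to voter $i$. Voters assigned the same entry form a *cell*. Two observations will be used repeatedly.

**Lemma 1.** Let $0<B\le\mathrm{opt}$, and call $j$ *weak* if $sc(j)<B$. Suppose that all dReps approve $o$ and that, for each weak $j$, at least $B$ attracted voters are attracted only by dReps rejecting $j$. Then no weak proposal wins.

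*Proof.* If $W$ voters delegate, then $o$ has tally at least $W$. A weak $j$ has tally at most $W-B+sc(j)<W$. ∎

**Lemma 2.** Overwrite some fixed coordinates by fixed values in all entries of a $K$-message protocol. Suppose the modified $t_i$ has expected agreement at least $\kappa+\eta/2$ with voter $i$. Then a uniformly random modified entry attracts $i$ with probability at least $\eta/(2K)$.

*Proof.* Agreement is at most 1, so the modified $t_i$ attracts $i$ with probability at least $\eta/2$. Independently, her entry is picked with probability $1/K$. ∎

## 3 Theoretical Findings

We begin with the negative result. A domain that is hard to communicate contains an electorate of which each dRep attracts very little. A small minority then decides the election.

**Theorem 1.** Let $0<\eta<\kappa$, $K=M_{\kappa-\eta}(V)$ and $1\le\lambda<\eta K/45$. There is an instance over an extension of $V$ in which, for any $\lambda$ dReps and any delegation choices, the unique winner has intrinsic score at most $\frac{45\lambda}{\eta K}\,\mathrm{opt}$. Each voter in it knows at least $\max\{\log n,\,2/(1-\kappa)\}$ proposals.

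*Proof.* No protocol with $K-1$ messages has bias $\kappa-\eta$. By the minimax theorem, there is a distribution on pairs $(v,j)$ such that, for all ballots $y_1,\dots,y_{K-1}$,

$$\mathbb E_v\max_h a_v(y_h)<\kappa-\eta,\qquad\text{where } a_v(y):=\mathbb E[v(j)y(j)\mid v].$$

By convexity, this also holds for fractional ballots.

While some fractional $y$ has $a_v(y)\ge\kappa-\eta/2$ on a set of remaining $v$ of probability above $1/K$, remove that set. There are at most $K-1$ removals. If probability $w$ remains, then $\kappa-\eta>(1-w)(\kappa-\eta/2)-w$, so $w>\eta/4$. From now on, draw $v$ conditioned on not being removed. Then every fractional $y$ satisfies

$$\Pr[a_v(y)\ge\kappa-\eta/2]\le 4/(\eta K).$$

Put $p=5/(\eta K)$ and $G=\lceil1/p\rceil$, and let $S$ be a large integer. The proposals are the clones $C\times[S]\times[G]$, a proposal $o$ and a decoy $z$. A random voter is generated as follows.

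- She draws $v$, which gives her votes on the clones.
- For each $r\in[S]$ independently, she draws $j_r$ from the distribution of $j$ given $v$, and a uniform $g_r\in[G]$. She knows the clone $(j_r,r,g_r)$.
- She approves $o$ but does not know it.
- With probability $8\lambda p<1$, she knows and approves $z$. Otherwise she rejects $z$ and does not know it.

Fix a ballot $t$, and let $y(j)$ be its average over the clones of $j$. Given $v$, the terms $v(j_r)t(j_r,r,g_r)$ are independent, and their average has mean $a_v(y)$. Attraction requires this average to be at least $\kappa-1/S\ge\kappa-\eta/4$. By Hoeffding's inequality, $t$ attracts the voter with probability at most $4/(\eta K)+e^{-S\eta^2/32}\le p$. Also, each clone is known with probability at most $p$.

Let $m=|C|SG+2$, and draw $n=\lceil m/p^2\rceil$ voters independently. Consider the events "is attracted by $t$", "knows a given clone" and "approves $z$". There are at most $2^{m+1}$ of them, and $2^{m+2}e^{-2np^2}<1$. Hence some sample has all their frequencies within $p$ of their probabilities.

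In that instance at most $2\lambda pn$ voters delegate. The tally of $z$ is therefore at least $(8\lambda-1-2\lambda)pn\ge5\lambda pn$. Every other tally is at most $2\lambda pn+2pn\le4\lambda pn$. So $z$ wins, although $sc(z)\le9\lambda pn$ and $sc(o)=n$. Finally, $n$ grows linearly in $S$, so the last claim holds for large $S$. ∎

### 3.1 Two dReps

Our first positive result uses a protocol with very small error. Two random supporters of $o$ then provide ballots that appeal to different voters.

**Theorem 2.** There is $\gamma=\gamma(\kappa)>0$ such that, on every instance over $V$, two dReps guarantee ratio $M_{1-2\gamma}(V)/\gamma$.

The theorem follows from the next lemma, applied to all supporters of $o$ with $v_i'=v_i$.

**Lemma 3.** There is $\gamma=\gamma(\kappa)>0$ with the following property. Let $N'$ be a nonempty set of supporters of $o$. For $i\in N'$, let $v'_i\le v_i$ be a ballot that equals $v_i$ on $R_i$. If the ballots $v_i'$ have a $K$-message protocol with error $\gamma$, then two dReps guarantee a winner of intrinsic score at least $B=\gamma|N'|/K$.

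*Proof.* Put $g=\kappa(1-\kappa)/4$, $s_0=\lceil16/g^2\rceil$, $\varepsilon=1/s_0$ and $\gamma=\varepsilon/100$. Define weak proposals using $B$. Let $\alpha_i$ be the fraction of $R_i$ that is weak and approved by $i$, and put $h_i=1-2\alpha_i$. Divide $N'$ into three classes:

1. $h_i\ge\kappa+2\varepsilon$, or both $m_i<s_0$ and $h_i\ge\kappa$;
2. $m_i<s_0$ and $h_i<\kappa$;
3. $m_i\ge s_0$ and $h_i<\kappa+2\varepsilon$.

Let $Y$ be the largest class. Let $e_i$ be the fraction of $R_i$ on which $t_i$ differs from $v_i$, so $\mathbb Ee_i\le\gamma$. Note that if $m_i<s_0$, a fraction of $R_i$ that is at most $\varepsilon$ must be zero.

*Class 1.* Modify all entries to approve $o$ and reject every weak proposal. The modified $t_i$ has agreement at least $h_i-2e_i$, so it attracts $i$ whenever $e_i\le\varepsilon$. For some coins this holds for half of $Y$. One entry then attracts at least $|Y|/(2K)\ge B$ voters, and Lemma 1 applies.

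*Classes 2 and 3.* Draw the coins and two independent uniform voters $i,i'\in Y$, with cells $Q,Q'\subseteq Y$. Start from $x=t_i$ and $x'=t_{i'}$. Make both approve $o$, and make both reject each weak proposal that they both approved.

Let $f$ be the fraction of $R_i$ that is weak and approved by $t_{i'}$. A weak proposal is approved by at most a $3\gamma$ fraction of $Y$, and $t_{i'}$ is independent of $i$. Hence $\mathbb Ef\le4\gamma$. With probability at least $19/20$ we have $e_i+f\le\varepsilon$. Moreover,

$$a_i(x)\ge1-2(e_i+f),\qquad a_i(x')\le h_i+2f.$$

In class 2, the event $e_i+f\le\varepsilon$ therefore implies that $x$ attracts $i$ and $x'$ does not.

In class 3 we add noise. Independently for each $j\ne o$, flip each of $x(j)$ and $x'(j)$ with probability $(1-\kappa)/4$. The two flips occur together if $x(j)\ne x'(j)$, and are mutually exclusive otherwise. Thus no weak proposal becomes approved by both. The noise multiplies the expectation of each coordinate other than $o$ by $(1+\kappa)/2$. When $e_i+f\le\varepsilon$, the expected agreements become

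$$\mathbb Ea_i(x)\ge\tfrac{1+\kappa}2-2\varepsilon\ge\kappa+g,\qquad \mathbb Ea_i(x')\le\tfrac{1+\kappa}2\kappa+5\varepsilon\le\kappa-g.$$

By Hoeffding's inequality, each falls on the wrong side of $\kappa$ with probability at most $e^{-8}$.

In both classes, $i$ is attracted by $x$ alone with probability at least $15/16$. Given the coins, the cells and the noise, $i$ is uniform in $Q$. So with probability at least $7/8$, half of $Q$ is attracted by $x$ alone. Also, $|Q|\ge|Y|/(4K)$ with probability at least $3/4$. The same statements hold for $Q'$ and $x'$, and the four failure probabilities sum to at most $3/4$. For some outcome, each dRep therefore has at least $|N'|/(24K)\ge B$ voters to itself. Each weak proposal is rejected by one of them, so Lemma 1 applies. ∎

### 3.2 The Trade-off for Multiple dReps

To match Theorem 1, we must gain a factor of $\lambda$ while using a protocol that barely meets the voters' threshold.

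**Theorem 3.** Let $0<\eta<1-\kappa$. There is $A=A(\kappa,\eta)$ such that, for every $\lambda\ge\lceil16/\eta\rceil$ and every instance over $V$, some set of at most $\lambda$ dReps guarantees ratio

$$A\,M_{\kappa+\eta}(V)/\lambda+(\log\lambda)^A.$$

We will split the dReps into teams, so that every proposal other than $o$ is rejected by a whole team. The following lemma gives each team voters of its own.

**Lemma 4.** Let $X$ be a finite weighted set of mass $W>0$. Let $\mathcal F_1,\dots,\mathcal F_L$ be covers of $X$, each with at most $K$ sets, and let every set have mass at most $\sigma'$. Let $r\ge1$ be an integer, and suppose

$$38L^2\sigma'\log(2r)\le W,\qquad 0<\tau\le\min\{\sigma',\,Wr/(4K)\}.$$

Then there are subfamilies $\mathcal D_l\subseteq\mathcal F_l$ of size at most $r$, each of which covers mass at least $\tau$ that no other $\mathcal D_h$ covers.

*Proof.* Start with empty subfamilies, and let $U$ be the set of elements that have ever been covered. Let $r_l$ be the least number of sets of $\mathcal F_l$ that cover mass at least $2\tau$ outside $U$. This number never decreases, and $r_l\le r$ while $U$ has mass at most $W/2$.

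Whenever some $\mathcal D_l$ covers less than $\tau$ exclusively, replace it by $r_l$ such sets. Each such round removes less than $\tau$ from the currently covered set. It adds at least $2\tau$ to $U$ and, by minimality, at most $2\tau+\sigma'\le3\sigma'$.

Group the rounds into epochs. An epoch ends as soon as $U$ has grown by at least $16L\sigma'$, so it adds at most $19L\sigma'$. At its end, at least half of the new mass is still covered. Hence some $\mathcal D_l$, necessarily chosen during the epoch, covers at least $8\sigma'$ of the new mass. This subfamily has at least 8 sets. Split it into four parts, each of size at most $|\mathcal D_l|/2$. One part covers new mass at least $2\tau$. So $r_l\le|\mathcal D_l|/2$ at the start of the epoch, while $r_l\ge|\mathcal D_l|$ at its end.

Thus $\prod_l r_l$ at least doubles in each epoch. During the first $\lfloor L\log r\rfloor+1$ epochs, $U$ has mass at most $W/2$, so the product is at most $r^L$. These epochs cannot all be completed. The process therefore stops, with the required subfamilies. ∎

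*Proof of Theorem 3.* Put $\theta=\kappa+\eta$ and fix a protocol with bias $\theta$ and $K=M_\theta(V)$ messages. We consider only supporters of $o$. The *mass* of a set of them is its size divided by $\mathrm{opt}$. Define the constants

$$L=\lceil16/\eta\rceil,\quad \mu=\frac{\kappa\eta}{16},\quad \nu=\frac{\mu^2}2,\quad H=L!\Big(\frac4\nu\Big)^L,\quad \xi=\frac{\kappa\eta}{64H},\quad \zeta=\frac\xi2,$$

$$c_1=\frac1{13L^2},\qquad c_2=c_1\Big(\frac{\nu\zeta}{12}\Big)^{L+1},\qquad w=\frac{\mu c_2}2 .$$

Note that $\xi\le\nu\le\kappa\eta/8$. Then set

$$\sigma=\frac{w}{608L^3\log\lambda},\qquad s=\Big\lceil\frac8{\xi^2}\ln\frac2\sigma\Big\rceil,\qquad b=c\min\Big\{\frac\lambda K,\sigma\Big\},$$

where $c=c(\kappa,\eta)>0$ is sufficiently small. Call $j$ weak if $sc(j)<b\cdot\mathrm{opt}$. It suffices to prevent weak proposals from winning, or to guarantee ratio $(\log\lambda)^{O(1)}$.

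**Step 1: Two simple kinds of supporters.** Suppose the supporters with $m_i<s$ have mass at least $1/3$. Let $v_i'$ approve exactly the proposals that $i$ knows and approves. Hash the proposals randomly into $\lceil s/\gamma\rceil$ buckets, and let the message list the buckets containing an approval of $v_i'$ (Bloom 1970). This protocol has error $\gamma$ and $2^{O(s)}=(\log\lambda)^{O(1)}$ messages, so Lemma 3 finishes the proof.

For the other supporters, let $\alpha_i$ and $\beta_i$ be the fractions of $R_i$ that are weak and, respectively, approved or rejected by $i$. Put

$$\Delta_i=(1+\theta)\alpha_i-(1-\theta)\beta_i .$$

If $t_i$ is modified to approve $o$ and reject all weak proposals, its expected agreement is at least $\theta(1-\alpha_i-\beta_i)-\alpha_i+\beta_i=\theta-\Delta_i$. Suppose those with $\Delta_i\le\eta/2$ have mass at least $1/3$. By Lemma 2, some $\lambda$ independently drawn modified entries attract mass at least $\frac16\min\{1,\lambda\eta/(2K)\}\ge b$. Lemma 1 then applies.

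We may therefore assume that the set $Z$ of supporters with $m_i\ge s$ and $\Delta_i>\eta/2$ has mass at least $1/3$. From here on, $t_i$ is unmodified.

**Step 2: Two configurations that suffice.** Call a fractional ballot $y$ *interior* if $\|y\|_\infty\le1-\eta/8$. It *holds* $i$ if $a_i(y)\ge\kappa+\xi$, and *repels* $i$ if $a_i(y)\le\kappa-\xi$. We claim that either of the following finishes the proof.

- **(A)** There are interior $y_1,\dots,y_L$ and sets $G_1,\dots,G_L\subseteq Z$, each of mass at least $2b$, such that $y_l$ holds all of $G_l$ and repels all of $G_h$ for $h\neq l$.
- **(B)** There are $Y\subseteq Z$ of mass at least $w$ and at most $K$ interior ballots, such that each voter of $Y$ is held by one of them, and each of them repels all of $Y$ except mass at most $\sigma$.

Color the proposals independently and uniformly with $L$ colors. The *$l$-rounding* $t$ of an interior $y$ rejects the proposals of color $l$. It approves every other $j$ independently with probability $\frac{1+y(j)}{2(1-1/L)}\le1$. Finally, $t(o)$ is reset to 1. Before this reset, the coordinates are independent with means $y(j)$. The reset changes agreements in $Z$ by at most $2/s\le\xi/2$. Thus, for $i\in Z$,

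$$\Pr\big[\,|a_i(t)-a_i(y)|\ge\xi\,\big]\le2e^{-\xi^2s/8}\le\sigma.\tag{2}$$

Team $l$ will consist of $l$-roundings. By Lemma 1, it suffices that each team exclusively attracts mass at least $b$.

Under (A), let team $l$ be the $l$-rounding of $y_l$. By (2) and Markov's inequality, half of each $G_l$ is attracted by team $l$ alone, except with probability at most $2L^2\sigma<1$.

Under (B), form all $L$ roundings of every given ballot. Each attracts expected mass at most $2\sigma$ from $Y$. Discard it if it attracts more than $8L\sigma$ from $Y$, which has probability at most $1/(4L)$. Call a voter of $Y$ *served* if, for every $l$, a surviving $l$-rounding attracts her. This has probability at least $1-\frac14-L\sigma\ge\frac12$. Fix an outcome in which the served voters have mass at least $w/2$. Apply Lemma 4 to these voters, with $\mathcal F_l$ the sets attracted by surviving $l$-roundings, $\sigma'=8L\sigma$, $r=\lfloor\lambda/L\rfloor$ and $\tau=b$. This proves the claim.

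It remains to find (A) or (B). Call a fractional ballot *popular* if it has agreement at least $\kappa+\eta/4$ with a subset of $Z$ of mass at least $c_1$.

**Step 3: No ballot is popular.** For as long as possible, remove from $Z$ a group $G$ of mass at least $\sigma$ whose members all have agreement at least $\kappa+\eta/2$ with one fractional ballot $u_G$.

Suppose the removed mass is at least $1/6$. Choose groups $G_1,\dots,G_L$ independently, with probabilities proportional to their masses. Delete from $G_l$ every $i$ with $a_i(u_{G_h})\ge\kappa+\eta/4$ for some $h\ne l$. As no ballot is popular, the expected deleted fraction is at most $6Lc_1$. Since $12L^2c_1<1$, some choice leaves half of every group. The ballots $\frac{\kappa}{\kappa+3\eta/8}u_{G_l}$ then give (A).

Otherwise, the remainder has mass at least $1/6$. Fix coins for which $a_i(t_i)$ averages at least $\kappa+\eta$ over the remainder. Its members with $a_i(t_i)\ge\kappa+3\eta/4$ form a set $Y$ of mass at least $\eta/24\ge w$. Each entry has agreement at least $\kappa+\eta/2$ with less than $\sigma$ mass of $Y$, since no more groups can be removed. The entries scaled by $\frac{\kappa}{\kappa+5\eta/8}$ give (B).

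For the remaining steps, fix a popular $u$ and a set $Y_0\subseteq Z$ of mass at least $c_1$ on which $a_i(u)\ge\kappa+\eta/4$. Write $a_Y$ for the average of $a_i$ over $i\in Y$. Call $Y$ *concentrated* if, for every fractional $y$, the voters in $Y$ with $|a_i(y)-a_Y(y)|>\nu$ have mass less than $\sigma$.

**Step 4: Some $Y\subseteq Y_0$ of mass at least $c_2$ is concentrated.** We use the protocol to separate voters from the average of $Y$. For weak $j$, put $p_j=-\mathbb E\,t_i(j)$, where the expectation is over the coins and a uniform $i\in Y$. At most a fraction $b/c_2\le\theta/2$ of $Y$ approves $j$, so $p_j\in[0,1]$. Define the fractional ballot

$$z_i(j)=\frac{\theta}{\theta+p_j}\,t_i(j)\quad\text{for weak }j,\qquad z_i(j)=0\quad\text{otherwise}.$$

Let $\bar z$ be its mean over the coins and $i$. For a fixed voter $i$ and a weak $j$,

$$\mathbb E\big[v_i(j)(z_i(j)-\bar z(j))\big]\ge\theta\,\frac{\theta+v_i(j)p_j}{\theta+p_j}.$$

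The right side equals $\theta$ if $i$ approves $j$, and is at least $-\theta\frac{1-\theta}{1+\theta}$ otherwise. Averaging over $R_i$ gives

$$\mathbb E\,a_i(z_i-\bar z)\ge\frac{\theta\Delta_i}{1+\theta}\ge4\mu.$$

For uniform $i\in Y$, both $a_i(\bar z)$ and $a_Y(z_i)$ have expectation $a_Y(\bar z)$. So we can fix coins for which $a_i(z_i)-a_Y(z_i)$ averages at least $4\mu$. This difference is at most 2, so it is at least $2\mu$ for a $\mu$ fraction of $Y$. Let $Y'$ consist of those among them with $a_i(u)\ge a_Y(u)-\nu$. Its mass is at least $\mu c_2-\sigma\ge w$.

There are at most $K$ distinct vectors $z_i$. For each such $z$, put $y=\rho u+\mu z$, with $\rho$ chosen so that $a_Y(y)=\kappa-2\nu$. Then

$$0\le\rho\le\frac{\kappa+\mu}{\kappa+\eta/4}\le1-\frac\eta4+\mu,$$

so $y$ is interior. By concentration, $y$ repels all of $Y$ except mass at most $\sigma$. If $i\in Y'$ and $z=z_i$, then $a_i(y)\ge\kappa-2\nu-\nu+2\mu^2=\kappa+\nu$. Hence (B) holds for $Y'$.

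**Step 5: No such set is concentrated.** We build a triangular system and invert it. Every set of voters has a subset of relative size at least $\zeta/3$ on which agreement with a given fractional ballot varies by at most $\zeta$. First choose such a subset $Y_1\subseteq Y_0$ for $u$. Let $e_0\ge\kappa+\eta/4$ be the agreement of one of its members with $u$.

For $l=1,\dots,L$, the set $Y_l$ will have mass at least $c_1(\nu\zeta/12)^l\ge c_2$, so it is not concentrated. After a possible change of sign, we obtain a fractional $z_l$ and a set $G_l\subseteq Y_l$ of mass at least $\sigma/2$ on which $a_i(z_l)>a_{Y_l}(z_l)+\nu$. By averaging, at least a $\nu/4$ fraction of $Y_l$ has $a_i(z_l)\le a_{Y_l}(z_l)+\nu/2$. Among these voters, choose $Y_{l+1}$ of relative size at least $\zeta/3$ on which $a_i(z_l)$ varies by at most $\zeta$. Let $e_l$ be its value at one member.

Now shrink each $G_h$ so that each of $a_i(z_1),\dots,a_i(z_L)$ varies by at most $\zeta$ on it. Its mass remains at least $(\sigma/2)(\zeta/3)^L\ge2b$. Choose $i_h\in G_h$, and define

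$$T_{hl}=a_{i_h}(z_l)-e_l\quad(h\le l),\qquad T_{hl}=0\quad(h>l).$$

The entries of $T$ have absolute value at most 2, and its diagonal entries exceed $\nu/2$. By Cramer's rule, each column of $T^{-1}$ has $\ell_1$-norm at most $H$.

Put $z_l'=z_l-(e_l/e_0)u$, so that $\|z'_l\|_\infty\le2/\kappa$. For $i\in G_h$ we have $|a_i(z_l')-T_{hl}|\le2\zeta/\kappa$; when $h>l$, this uses $G_h\subseteq Y_{l+1}$. Finally, let

$$y_h=\frac{\kappa-2\xi}{e_0}\,u+4\xi\sum_{l}(T^{-1})_{lh}\,z'_l .$$

Then $\|y_h\|_\infty\le1-\eta/4+8\xi H/\kappa=1-\eta/8$. For $i\in G_{h'}$, the agreement $a_i(y_h)$ equals $\kappa-2\xi+4\xi\cdot\mathbf 1[h=h']$, up to an error of at most $\zeta+8\xi H\zeta/\kappa\le\xi$. This is (A), and the proof is complete. ∎

### 3.3 Electing an Optimal Proposal

Once $\lambda$ is a sufficiently large multiple of the number of messages, moderately informed voters can be led to an exact optimum.

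**Theorem 4.** Let $0<\eta<1-\kappa$ and $K=M_{\kappa+\eta}(V)$. Consider an instance over $V$ in which each voter knows at least $s\ge2/(1-\kappa)$ proposals, and ties favor higher intrinsic scores. Then $O_\eta\big(K(1+\frac{\log n}{s})\big)$ dReps elect an optimal proposal, for all delegation choices.

*Proof.* Let $s_1\ge16/\eta$ be a large constant depending on $\eta$. Suppose that $m_i\ge s_1$ and that $P\subseteq C$ contains at most an $\eta/8$ fraction of $R_i$. If $t_i$ is modified to reject $P\setminus\{o\}$ and approve $o$, its expected agreement is still at least $\kappa+\eta/2$. So Lemma 2 applies.

First let $s<s_1$. Voters with $m_i\ge s_1$ are attracted with probability at least $\eta/(2K)$, by taking $P=\emptyset$. Every other voter tolerates one disagreement, so a uniformly random ballot approving $o$ attracts her with probability at least $2^{-s_1}$. By a union bound, $O_\eta(K\log(2n))$ ballots approving $o$ attract everyone. Then $o$ has tally $n$.

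Now let $s\ge s_1$ and $L=\lceil16/\eta\rceil$. Call an $L$-coloring of $C$ *balanced* for $i$ if each color takes at most an $\eta/8$ fraction of $R_i$. A random coloring fails with probability at most $Le^{-\eta^2s/128}\le e^{-\eta^2s/256}$. Hence there are $O_\eta(1+\frac{\log n}s)$ colorings such that every voter has a balanced one.

For each coloring $h$ and each color, form two teams of $\lceil2K/\eta\rceil$ dReps. They must approve $o$ and reject all other proposals of that color. Subject to this, choose all ballots to attract as many voters as possible. Let $U$ be the set of unattracted voters, and let $U_h\subseteq U$ consist of those for whom $h$ is balanced.

By Lemma 2, any team of coloring $h$ could be replaced by one that attracts half of $U_h$. By maximality, it already attracts at least $|U_h|/2$ voters whom no other team attracts. Each $j\ne o$ is rejected by two teams of every coloring. Its tally is therefore at most $n-\sum_h|U_h|\le n-|U|$, while the tally of $o$ is at least $n-|U|$. ∎

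### 3.4 Which Domain Restrictions Help

**Corollary 5.** Fix $\kappa\in(0,1)$ and a family of domains, and consider all instances over their extensions. The following are equivalent.

1. $M_{1/2}$ is bounded on the family.
2. Two dReps guarantee a bounded ratio.
3. Some bounded number of dReps guarantees a bounded ratio.
4. With favorable tie-breaking, a bounded number of dReps elects an optimal proposal whenever each voter knows at least $\max\{\log n,\,2/(1-\kappa)\}$ proposals.

*Proof.* By (1), the first condition is equivalent to boundedness of $M_\theta$ for any fixed $\theta\in(0,1)$. If it holds, Theorems 2 and 4 give the others. If it fails, Theorem 1 rules them out. ∎

The characterization does not depend on $\kappa$. The number two cannot be lowered, because the linear lower bound for one dRep (Amanatidis et al. 2023, Theorem 1) uses voters with at most three approvals. Such voters fall under the first example below.

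**Few parties per voter.** Suppose proposals belong to parties, and each voter approves exactly the proposals of at most $r$ parties. Hashing parties as in Step 1 gives $M_{1/2}\le2^{O(r)}$. Two dReps thus guarantee ratio $2^{O(r)}$, however many parties there are.

**Spatial preferences with a margin.** Suppose voters and proposals are unit vectors, votes are signs of inner products, and all inner products have absolute value at least $g>0$. Comparing sides of a shared random hyperplane gives a two-message protocol with bias $\frac2\pi\arcsin g$, by the identity used in Goemans and Williamson (1995). Two dReps therefore guarantee a ratio depending only on $g$ and $\kappa$.

**Unrestricted opinions on $r$ topics.** For $V=\{-1,1\}^r$, the classical random access code bounds of Ambainis et al. (2002), which also hold with shared coins, give $\log M_\theta(V)=(1-H_2(\frac{1-\theta}2)+o(1))r$. Here $H_2$ is binary entropy. Put $E=1-H_2(\frac{1-\kappa}2)$, and take $\lambda=\lceil2^{ar}\rceil$ with $0<a<E$ fixed. Since $\eta$ is arbitrary, Theorems 1 and 3 show that the worst-case ratio over extensions is $2^{(E-a+o(1))r}$.

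**Single-peaked approvals.** Suppose each voter approves an interval of a common axis (Elkind and Lackner 2015). Evaluating prefixes of $q$ proposals is the Greater-Than problem, for which $M_\theta=q^{\Omega(1)}$ at any fixed $\theta$ (Miltersen et al. 1998). Apply Theorem 1 to prefixes, and order the proposals as $z$, then $o$, then the clones. All ballots are intervals. Since $K\le q+1$ and $S=O(\log q)$ suffices, we have $m\le q^3$ for large $q$. Hence there are $c=c(\kappa)>0$ and arbitrarily large single-peaked instances on which $m^c$ dReps cannot guarantee ratio $m^c$.

## 4 Discussion and Future Directions

Under percentage thresholds, the number of proxies an electorate needs reflects how briefly its members' preferences can be summarized with shared randomness. This differs from the usual measures of simplicity in social choice: a single axis can require polynomially many proxies, while a spatial model of any dimension with a fixed margin needs two for a bounded ratio.

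Several gaps remain. Our bounds evaluate $M_\theta$ on opposite sides of $\kappa$, and the constant $A$ is large. We do not know whether the polylogarithmic term in Theorem 3 can be replaced by a constant, or whether that theorem holds down to $\lambda=2$. Our positive results assert existence and make no claim about running time. Finally, they assume informed and cooperative dReps. Theorem 1 applies to any dReps, so it gives a benchmark for models with partial information or private interests.

## References

Amanatidis G, Filos-Ratsikas A, Lazos P, Markakis E, Papasotiropoulos G (2023) On the potential and limitations of proxy voting: Delegation with incomplete votes. arXiv:2309.05642

Ambainis A, Nayak A, Ta-Shma A, Vazirani U (2002) Dense quantum coding and quantum finite automata. Journal of the ACM 49(4)

Anshelevich E, Fitzsimmons Z, Vaish R, Xia L (2021) Representative proxy voting. In: Proceedings of AAAI. arXiv:2012.06747

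Beimel A, Nissim K, Stemmer U (2013) Characterizing the sample complexity of private learners. In: Proceedings of ITCS

Bloom BH (1970) Space/time trade-offs in hash coding with allowable errors. Communications of the ACM 13(7)

Conitzer V, Sandholm T (2005) Communication complexity of common voting rules. In: Proceedings of EC

Dargaj J, Filos-Ratsikas A, Goldberg PW (2026) Binary $k$-center under a hard threshold with applications to delegated voting. arXiv:2609.35386

Elkind E, Lackner M (2015) Structure in dichotomous preferences. In: Proceedings of IJCAI

Feldman V, Xiao D (2015) Sample complexity bounds on differentially private learning via communication complexity. SIAM Journal on Computing 44(6). arXiv:1402.6278

Goemans MX, Williamson DP (1995) Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. Journal of the ACM 42(6)

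Harms N, Wild S, Zamaraev V (2022) Randomized communication and implicit graph representations. In: Proceedings of STOC. arXiv:2111.03639

Kremer I, Nisan N, Ron D (1999) On randomized one-round communication complexity. Computational Complexity 8(1)

Miltersen PB, Nisan N, Safra S, Wigderson A (1998) On data structures and asymmetric communication complexity. Journal of Computer and System Sciences 57(1)
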